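\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{Stable matchings with farsighted couples:\\ a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a couples market with strict preferences and one position per hospital. Atay, Funck, Mauleon and Vannetelbosch prove that the farsighted stable sets with one element are exactly those consisting of a stable matching. We give a short direct proof. A stable matching is reached from any other matching in at most three moves: hospitals dismiss, couples resign, and the missing matches are formed. Letting the hospitals move first, and alone, removes the case analysis of the original argument.
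\end{abstract}

\section{Introduction}\label{sec:intro}

In the two-sided markets of Gale and Shapley (1962), a matching is stable when no agent or pair of agents gains immediately from deviating. Couples complicate this model, because the value of one partner's job depends on the job held by the other. Stable matchings may then fail to exist (Roth, 1984), although suitable restrictions on preferences restore existence (Klaus and Klijn, 2005).

A farsighted agent judges a deviation by the matching to which it eventually leads. This behavior is described by the indirect dominance relation of Harsanyi (1974) and Chwe (1994), whose von Neumann--Morgenstern stable sets are called farsighted stable sets. In marriage markets, these sets are the singletons formed by stable matchings (Mauleon, Vannetelbosch and Vergote, 2011). Klaus, Klijn and Walzl (2011) obtain the same description of the one-element farsighted stable sets in roommate markets. Its counterpart for couples markets, with strict preferences and one position per hospital, appears in Funck (2018) and is the main theorem of Atay, Funck, Mauleon and Vannetelbosch (2025), henceforth AFMV.\footnote{All references to the text and proofs of AFMV are to the arXiv version of April 2023.}

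The substantial half of the theorem says that a stable matching $\mu$ indirectly dominates every other matching. AFMV deduce it from a characterization of indirect dominance. In their construction, all hospitals and couples that prefer $\mu$ leave their partners simultaneously. A couple may then be left with just one of its two jobs, and the possible outcomes are examined in turn. Their Lemma~2 treats several cases under an auxiliary hypothesis, and their Proposition~1 adds a move for the remaining configuration.

We let the hospitals move first, and alone. After their move, every hospital that still employs a student is at least as well off as at $\mu$. Stability then says that no couple is better off than at $\mu$, whichever jobs it has kept. Hence every couple that does not already hold its final assignment is willing to resign, and $\mu$ can be completed by unmatched agents. The construction involves no cases and no iteration, and it uses only the definitions.

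The plan of first dissolving and then rebuilding is not new. It is used by Diamantoudi and Xue (2003) for hedonic games, by Mauleon, Vannetelbosch and Vergote (2011), and by AFMV, whose path also has three moves. For the converse half we use the idea of Lemma~1 in AFMV, found also in the marriage and roommate papers: a blocking coalition, once formed, never breaks up on the way to the matching it blocks. Our contribution is the order of the moves and the short verification that it allows.

Sections~\ref{sec:model} and~\ref{sec:farsighted} contain the definitions and an example. Section~\ref{sec:singleton} proves the theorem and then obtains a characterization of indirect dominance as a by-product. Section~\ref{sec:conc} discusses the assumptions.

\section{Matching with couples}\label{sec:model}

There are a finite set $H$ of hospitals, each with one position, and a finite set $S$ of students, partitioned into a set $C$ of couples $c=(s,s')$. The \emph{agents} are the elements of $H\cup C$, and a \emph{coalition} is a nonempty set of agents. Hospital $h$ has a strict ranking $\succ_h$ of $S\cup\{\emptyset\}$, where $\emptyset$ stands for a vacancy. Couple $c$ has a strict ranking $\succ_c$ of
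\[
\mathcal H=(H\cup\{u\})^2\setminus\{(h,h):h\in H\},
\]
where $u$ stands for unemployment. Preferences are otherwise unrestricted.

A \emph{matching} $\mu$ is a set of student--hospital pairs, called matches, in which no student or hospital occurs twice. It gives each hospital an \emph{assignment} $\mu(h)\in S\cup\{\emptyset\}$ and each couple an assignment $\mu(c)\in\mathcal H$. An agent is \emph{unmatched} if its assignment is $\emptyset$ or $(u,u)$, and \emph{matched} otherwise. We write $\mu\succ_i\nu$ for $\mu(i)\succ_i\nu(i)$, and $\mu\succeq_i\nu$ if either $\mu\succ_i\nu$ or $\mu(i)=\nu(i)$.

\begin{definition}\label{def:stable}
A hospital $h$ \emph{blocks} $\mu$ if $\emptyset\succ_h\mu(h)$. A couple $c=(s,s')$ \emph{blocks} $\mu$ \emph{through} $(p,p')\in\mathcal H$ if
\[
(p,p')\succ_c\mu(c),\qquad s\succeq_p\mu(p)\ \text{ if }p\in H,\qquad s'\succeq_{p'}\mu(p')\ \text{ if }p'\in H.
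\]
A matching that no hospital or couple blocks is \emph{stable}.
\end{definition}

Since $(p,p')=(u,u)$ is allowed, a stable matching $\mu$ has the following property:
\begin{equation}\label{eq:IR}
\text{every agent weakly prefers $\mu$ to being unmatched.}
\end{equation}

Forming a match takes the consent of both sides, while either side can end one.

\begin{definition}\label{def:enforce}
A coalition $T$ can \emph{enforce} $\nu'$ over $\nu$ if, for every hospital $h$ with $\nu'(h)\ne\nu(h)$,
\begin{enumerate}
\item[(i)] when $\nu'(h)$ is a student, $T$ contains both $h$ and the couple of $\nu'(h)$;
\item[(ii)] when $\nu'(h)=\emptyset$, $T$ contains $h$ or the couple of $\nu(h)$.
\end{enumerate}
\end{definition}

\begin{remark}
Definition~\ref{def:stable} merges the one-sided and two-sided blocking coalitions of AFMV. It is equivalent to their formulation by direct dominance, under which $\mu$ is unstable when some coalition $T$ can enforce over $\mu$ a matching $\nu$ that all its members strictly prefer. Indeed, a blocking hospital can dismiss its student, and a blocking couple can move to $(p,p')$ with the consent of those hospitals that receive a new student. Conversely, let $T$ and $\nu$ be given. If $T$ contains a couple $c$, each hospital in $\nu(c)$ keeps its student or belongs to $T$, so $c$ blocks through $\nu(c)$. If $T$ contains no couple, no match is formed, so each hospital in $T$ is vacant at $\nu$ and blocks $\mu$.
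\end{remark}

\section{Farsighted stable sets}\label{sec:farsighted}

A farsighted agent takes part in a move only if it strictly prefers the final matching to the current one.

\begin{definition}\label{def:indirect}
A matching $\mu$ \emph{indirectly dominates} $\nu$, written $\mu\gg\nu$, if there are matchings $\nu=\nu_0,\nu_1,\dots,\nu_K=\mu$, with $K\ge1$, and coalitions $T_0,\dots,T_{K-1}$ such that each $T_k$ can enforce $\nu_{k+1}$ over $\nu_k$ and $\mu\succ_i\nu_k$ for all $i\in T_k$. We call such a sequence a \emph{path} from $\nu$ to $\mu$.
\end{definition}

\begin{definition}\label{def:fss}
A set $V$ of matchings is a \emph{farsighted stable set} if no member of $V$ indirectly dominates a member of $V$ (internal stability), and each matching outside $V$ is indirectly dominated by a member of $V$ (external stability).
\end{definition}

The whole construction can be seen in a market with two couples.

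\begin{example}\label{ex:three}
Let $H=\{h_1,h_2\}$, $c_1=(s_1,s_2)$ and $c_2=(s_3,s_4)$. The table lists, from best to worst, the assignments that each agent prefers to being unmatched.
\begin{center}
\begin{tabular}{cc@{\qquad}cc}
$h_1$ & $h_2$ & $c_1$ & $c_2$\\ \hline
$s_1$ & $s_4$ & $(h_1,h_2)$ & $(h_1,h_2)$\\
$s_3$ & $s_2$ & &
\end{tabular}
\end{center}
The matching $\mu$ that places $c_2$ at $(h_1,h_2)$ is stable. Start from the matching $\nu$ that places $c_1$ there. First, $h_2$ dismisses $s_2$. The couple $c_1$, which preferred $\nu$ to $\mu$, now holds $(h_1,u)$ and prefers $\mu$, so it resigns. Finally, $c_2$, $h_1$ and $h_2$ form $\mu$.

No shorter path exists. Neither $c_1$ nor $h_1$ joins the first move, so $h_1$ still employs $s_1$ afterwards and does not join the second move either.
\end{example}

\section{Singleton farsighted stable sets}\label{sec:singleton}

We begin with the necessity of stability.

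\begin{lemma}\label{lem:nec}
If $\mu$ is not stable, there is a matching $\nu\ne\mu$ that $\mu$ does not indirectly dominate.
\end{lemma}

\begin{proof}
If a hospital $h$ blocks $\mu$, let $B=\{h\}$ and let $\nu$ be the empty matching. Otherwise a couple $c$ blocks through some $(p,p')$. Let $B$ consist of $c$ and the hospitals in $(p,p')$, and let $\nu$ place $c$ at $(p,p')$ and contain no other match. In both cases the members of $B$ have no match outside $B$ at $\nu$, and all weakly prefer $\nu$ to $\mu$, at least one of them strictly. In particular, $\nu$ and $\mu$ differ on $B$.

Suppose there is a path from $\nu$ to $\mu$. While the members of $B$ hold their $\nu$-assignments, none of them joins a move. By Definition~\ref{def:enforce}, a coalition disjoint from $B$ can neither end their matches nor give them new ones. So they hold these assignments to the end of the path, a contradiction.
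\end{proof}

For sufficiency, the two sides of the market move one after the other.

\begin{lemma}\label{lem:suff}
If $\mu$ is stable, then $\mu\gg\nu$ for every matching $\nu\ne\mu$.
\end{lemma}

\begin{proof}
\emph{Move 1: hospitals dismiss.} The hospitals that strictly prefer $\mu$ to $\nu$ vacate their positions. In the resulting matching $\nu_1$, every matched hospital weakly prefers $\nu_1$ to $\mu$. Therefore
\begin{equation}\label{eq:couples}
\mu\succeq_c\nu_1\quad\text{for every couple }c,
\end{equation}
since otherwise $c$ would block $\mu$ through $\nu_1(c)$.

\emph{Move 2: couples resign.} By \eqref{eq:couples}, the couples with $\nu_1(c)\ne\mu(c)$ strictly prefer $\mu$ to $\nu_1$. They give up all their jobs. In the resulting matching $\nu_2$, every matched couple holds its $\mu$-assignment, and hence so does every matched hospital.

\emph{Move 3: the missing matches are formed.} The agents with $\nu_2(i)\ne\mu(i)$ are thus unmatched at $\nu_2$, so by \eqref{eq:IR} they strictly prefer $\mu$ to $\nu_2$. They can enforce $\mu$, because they include every agent whose assignment changes.

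Omitting the moves that change nothing leaves a path from $\nu$ to $\mu$.
\end{proof}

\begin{theorem}[AFMV, Theorem 1]\label{thm:main}
In a couples market with strict preferences and one position per hospital, a matching $\mu$ is stable if and only if $\{\mu\}$ is a farsighted stable set.
\end{theorem}

\begin{proof}
The set $\{\mu\}$ is always internally stable, since the first movers on a path from $\mu$ to $\mu$ would strictly prefer $\mu$ to itself. By Lemmas~\ref{lem:nec} and~\ref{lem:suff}, it is externally stable exactly when $\mu$ is stable.
\end{proof}

The theorem has been proved without a characterization of indirect dominance. One more move yields such a characterization, a counterpart of Proposition~1 in AFMV.

\begin{proposition}\label{prop:char}
Let $\mu$ satisfy \eqref{eq:IR} and let $\nu\ne\mu$. Let $\nu^-$ be the matching obtained from $\nu$ by Move~1. Then $\mu\gg\nu$ if and only if no couple strictly prefers both $\nu$ and $\nu^-$ to $\mu$.
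\end{proposition}

\begin{proof}
Suppose there is no such couple. Let the couples with $\mu\succ_c\nu$ give up all their jobs, and apply Move~1 to the result. These couples are now unmatched, those with $\nu(c)=\mu(c)$ still hold $\mu(c)$, and those with $\nu\succ_c\mu$ hold $\nu^-(c)$. So the matching reached satisfies \eqref{eq:couples}. Moves~2 and~3, which use only \eqref{eq:IR} and \eqref{eq:couples}, complete the path.

Conversely, suppose that $c$ strictly prefers both $\nu$ and $\nu^-$ to $\mu$. By \eqref{eq:IR}, $\nu^-(c)\ne(u,u)$, so $\nu^-(c)$ is $\nu(c)$ with at most one job removed. While $c$ holds one of these two assignments, neither $c$ nor any hospital in $\nu^-(c)$ joins a move towards $\mu$. Thus $c$ gains no job and keeps those in $\nu^-(c)$, so it holds one of the two assignments after the move as well. It never reaches $\mu(c)$.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

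The proof of Theorem~\ref{thm:main} never uses the fact that a couple has two members. It applies equally to single students and to larger groups with strict joint preferences, with tuples in place of pairs in Definition~\ref{def:stable}.

The restriction to one position per hospital does matter. AFMV suggest in their conclusion that responsive preferences allow it to be dropped, but the notion of stability would then have to change. In Example~\ref{ex:three}, give each hospital two positions and additive preferences, which are responsive. Let $h_1$ value $s_1,s_2,s_3,s_4$ at $2,-4,-1,-8$, and let $h_2$ value them at $-8,-1,-4,2$. As before, $(h_1,h_2)$ is the only assignment that either couple prefers to being unmatched, a new match takes both sides, and either side can end a match.

Let $\mu^*$ place both couples at $(h_1,h_2)$, so that each hospital obtains the value $1$. This matching is unstable, because $h_1$ gains by dismissing $s_3$. Yet it indirectly dominates every other matching. First, the couples not at $(h_1,h_2)$ resign. If one couple remains, one hospital has the value $-1$ and dismisses its student, after which that couple resigns too. All four agents then form $\mu^*$. In the other direction, the empty matching is blocked by no hospital and by no single couple together with hospitals. But it does not indirectly dominate $\mu^*$, which all four agents prefer. This is the gap between the core and pairwise stability known from many-to-many markets (Blair, 1988).

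\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Atay, A., S. Funck, A. Mauleon and V. Vannetelbosch (2025). Matching markets with farsighted couples. \emph{Social Choice and Welfare} 64, 465--481. Preprint arXiv:2304.12276, April 2023.
\item Blair, C. (1988). The lattice structure of the set of stable matchings with multiple partners. \emph{Mathematics of Operations Research} 13, 619--628.
\item Chwe, M. S.-Y. (1994). Farsighted coalitional stability. \emph{Journal of Economic Theory} 63, 299--325.
\item Diamantoudi, E. and L. Xue (2003). Farsighted stability in hedonic games. \emph{Social Choice and Welfare} 21, 39--61.
\item Funck, S. (2018). \emph{Matching with Couples with Farsighted Agents}. Master's thesis, Universit\'e catholique de Louvain.
\item Gale, D. and L. S. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 9--15.
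\item Harsanyi, J. C. (1974). An equilibrium-point interpretation of stable sets and a proposed alternative definition. \emph{Management Science} 20, 1472--1495.
\item Klaus, B. and F. Klijn (2005). Stable matchings and preferences of couples. \emph{Journal of Economic Theory} 121, 75--106.
\item Klaus, B., F. Klijn and M. Walzl (2011). Farsighted stability for roommate markets. \emph{Journal of Public Economic Theory} 13, 921--933.
\item Mauleon, A., V. Vannetelbosch and W. Vergote (2011). Von Neumann--Morgenstern farsightedly stable sets in two-sided matching. \emph{Theoretical Economics} 6, 499--521.
\item Roth, A. E. (1984). The evolution of the labor market for medical interns and residents: a case study in game theory. \emph{Journal of Political Economy} 92, 991--1016.
\end{list}

\end{document}
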